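# ON THE RECOVERY OF NONCONVEX FUNCTIONS FROM RADIAL EPIDERIVATIVES AND WEAK SUBDIFFERENTIALS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how much of a nonconvex function can be recovered from its radial epiderivatives. We consider real-valued lower semicontinuous functions on a Banach space that are weakly subdifferentiable at one point at least; no affine minorant is assumed. We describe all functions that have the same radial epiderivatives as a given one. The difference of two such functions is Lipschitz, and it is locally constant outside the closed set where the radial epiderivative equals the asymptotic function. It is constant if the asymptotic function has at most one continuous linear majorant. In $\mathbb R^n$ we characterize the asymptotic functions that force uniqueness up to a constant, and in $\mathbb R$ we reduce uniqueness to a condition on Lebesgue measure. The same results hold for weak subdifferentials when every unit vector is a denting point of the unit ball. For Lipschitz functions, the weak subdifferentials determine the radial epiderivatives exactly when the denting points are dense in the unit sphere.

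**Key words.** weak subdifferential, radial epiderivative, asymptotic function, integration of subdifferentials, denting point, nonconvex analysis

**AMS subject classifications.** 49J52, 90C26, 46B20

**1. Introduction.** Two basic theorems connect a convex function with its subgradients. The max formula recovers the directional derivative from the subdifferential at one point. The Moreau–Rockafellar theorem [17] recovers the function, up to a constant, from the subdifferentials at all points.

The weak subdifferential of Azimov and Gasimov [2] replaces supporting hyperplanes by supporting cones. Kasimbeyli and Mammadov [12] found the corresponding version of the first theorem: in Euclidean space, the supremum of the weak subgradients is the radial epiderivative, a global derivative introduced in [7, 8] and, in the form used here, in [11]. Further properties of both notions are given in [5].

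The purpose of this paper is to find what corresponds to the second theorem. If two functions have the same radial epiderivatives, or the same weak subdifferentials, at all points, how can they differ?

The closest earlier results concern the global slope. Thibault and Zagrodny [18] showed that it determines, up to a constant, functions that are bounded from below. Lower semicontinuous versions in complete metric spaces are given in [3, 10], and Lê and Tapia-García [16] obtained an integration formula. The least $c$ for which $(x^*,c)$ is a weak subgradient of $F$ at $x$ is the global slope of $F-x^*$ at $x$. These results therefore settle our question when $F$ has a continuous affine minorant. Unbounded convex functions are treated in [4]. For local subdifferentials, determination theorems require regularity of the function; see [15] and the references there.

The weak subdifferential, however, also exists for functions such as $-\|x\|$, which have no affine minorant. For such functions uniqueness may hold or fail. The function $-\|x\|-\sqrt{\|x\|}$ is determined by its radial epiderivatives, while $-\|x\|$ is not. On $\mathbb R^2$, the function $-|x_1|+\kappa|x_2|$ is determined exactly when $\kappa>0$. To our knowledge this case has not been studied.

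We answer the question for all real-valued lower semicontinuous functions on a Banach space that have at least one weak subgradient. The radial epiderivative never exceeds the asymptotic function, and we call the set of points where the two coincide the saturation set. Theorem 4.2 shows that the function is determined locally outside this set, and it describes exactly the freedom that remains. In particular, two functions with the same radial epiderivatives differ by a Lipschitz function, even if both are discontinuous.

Theorem 4.4 gives a sharp bound for the difference in terms of the linear majorants of the asymptotic function. It follows that superlinear growth in a single direction forces uniqueness, whatever the function does in the other directions. Theorem 4.7 identifies all asymptotic functions on $\mathbb R^n$ for which uniqueness can fail, and Theorem 4.9 gives a test for an individual function of one variable.

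Unlike the radial epiderivative, the weak subdifferential depends on the norm. Our results carry over to it when every unit vector is a denting point of the unit ball, as in Hilbert spaces and in $L^p$ for $1<p<\infty$. García-Castaño and Melguizo-Padial [9] showed that this condition governs the existence of narrow Bishop–Phelps cones, and Lemma 2.4 is a functional form of their observation. For Lipschitz functions we show that the exact condition is density of the denting points.

Section 2 collects what we need about weak subdifferentials. In section 3 we prove an integration formula along rays and show that its ingredients can be computed from radial epiderivatives. The determination theorems are proved in section 4, and section 5 contains concluding remarks.

**2. Weak subdifferentials.** Throughout, $X\ne\{0\}$ is a real Banach space with dual $X^*$, closed unit ball $B_X$, and unit sphere $S_X$. We write lsc for lower semicontinuous.

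DEFINITION 2.1 (see [2]). *A pair $(x^*,c)\in X^*\times\mathbb R_+$ is a weak subgradient of $F:X\to\mathbb R$ at $x$ if*

$$F(y)-F(x)\ge\langle x^*,y-x\rangle-c\|y-x\|\quad\text{for all }y\in X.$$

*These pairs form the weak subdifferential $\partial^wF(x)$. We put $W_F=\{x:\partial^wF(x)\ne\emptyset\}$ and denote by $\mathcal F(X)$ the class of lsc functions $F:X\to\mathbb R$ with $W_F\neq\emptyset$.*

We use Ekeland's principle [6] in the following form. If $\Phi:X\to\mathbb R$ is lsc and bounded from below, $x_0\in X$, and $\varepsilon>0$, then there is $y\in X$ such that

$$\Phi(y)+\varepsilon\|y-x_0\|\le\Phi(x_0),\qquad \Phi(z)\ge\Phi(y)-\varepsilon\|z-y\|\quad\text{for all }z\in X.\tag{2.1}$$

Applying it to $F+L\|\cdot\|$, we see that an lsc function $F:X\to\mathbb R$ belongs to $\mathcal F(X)$ if and only if there are $L,M\ge0$ with

$$F(x)\ge-L\|x\|-M\quad\text{for all }x\in X.\tag{2.2}$$

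*Example* 2.2. The functions $-|x|$ and $-\sqrt{1+x^2}$ on $\mathbb R$ have the same weak subdifferential at every point, namely $\{(a,c):|a|\le c-1\}$. These pairs are weak subgradients because both functions are 1-Lipschitz. Letting $y\to\pm\infty$ in Definition 2.1 shows that there are no others.

DEFINITION 2.3. *A point $h\in S_X$ is a denting point of $B_X$ if it lies in slices $\{v\in B_X:\langle x^*,v\rangle>\alpha\}$ of arbitrarily small diameter.*

In finite dimensions the denting points are the extreme points. The next lemma is the representation of [12, Theorem 4.3] for a general norm; compare also [9, Theorem 4.1]. Lower semicontinuity is not stated in [12, Theorem 4.3], but it is needed there, since a supremum of continuous functions is lsc. It holds automatically for radial epiderivatives.

LEMMA 2.4. *Let $\psi:X\to\mathbb R$ be lsc and positively homogeneous, with $\psi\ge-c_0\|\cdot\|$ for some $c_0$. If $h$ is a denting point of $B_X$, then*

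$$\psi(h)=\sup\{\langle x^*,h\rangle-c:(x^*,c)\in\partial^w\psi(0)\}.$$

*Proof.* The inequality "$\ge$" is clear. Let $a'<a<\psi(h)$. We may assume $-c_0<a$. Choose $\delta\in(0,1)$ such that $\psi(v)>a$ when $\|v-h\|<\delta$. Let $P$ be the convex hull of $\{v\in B_X:\|v-h\|\ge\delta\}$. A slice that contains $h$ and has diameter less than $\delta$ misses $P$, so $h\notin\operatorname{cl}P$.

Let $C$ be the closed convex hull of the union of $B_X\times[a,\infty)$ and $P\times[-c_0,\infty)$. It is the epigraph of a proper lsc convex function, and it contains $(v,\psi(v))$ for all $v\in S_X$.

Suppose that $(h,a')\in C$. Then $(1-\lambda_k)v_k+\lambda_kw_k\to h$ for some $v_k\in B_X$, $w_k\in P$, and $\lambda_k\in[\lambda,1]$, where $\lambda>0$. Take a slice that contains $h$ and has diameter less than $\eta$. For large $k$ it contains $v_k$ or $w_k$, and in either case $\|w_k-h\|\le\eta/\lambda+o(1)$. Since $\eta$ is arbitrary, $w_k\to h$, which is impossible.

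Thus $(h,a')\notin C$. By separation there are $x^*\in X^*$ and $c\in\mathbb R$ with $x^*-c\le\psi$ on $S_X$ and $\langle x^*,h\rangle-c>a'$. If $c<0$, replace $(x^*,c)$ by $(x^*-ch^*,0)$, where $\|h^*\|=\langle h^*,h\rangle=1$. This preserves both inequalities. By homogeneity, the resulting pair belongs to $\partial^w\psi(0)$. $\square$

**3. Radial epiderivatives.** In this section $F\in\mathcal F(X)$.

DEFINITION 3.1 (see [11, 12]). *The radial epiderivative $D_rF(x):X\to[-\infty,+\infty)$ is the function whose epigraph is $\operatorname{cl}\operatorname{cone}(\operatorname{epi}F-(x,F(x)))$.*

Equivalently, $D_rF(x)$ is the lsc hull of the function

$$h\mapsto\inf_{t>0}\frac{F(x+th)-F(x)}{t}.\tag{3.1}$$

A continuous positively homogeneous function minorizes $D_rF(x)$ if and only if it minorizes $F(x+\cdot)-F(x)$. Hence

$$\partial^wF(x)=\{(x^*,c)\in X^*\times\mathbb R_+:x^*-c\|\cdot\|\le D_rF(x)\}.\tag{3.2}$$

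If $x\in W_F$, then $D_rF(x)$ is real-valued, and Lemma 2.4 gives

$$D_rF(x)(h)=\sup\{\langle x^*,h\rangle-c:(x^*,c)\in\partial^wF(x)\}\quad\text{for every denting point }h.\tag{3.3}$$

Recall that the asymptotic function of $F$ (see [1]) is

$$F^\infty(h)=\liminf_{t\to\infty,\ v\to h}\frac{F(tv)}t\in(-\infty,+\infty].$$

It is lsc and positively homogeneous, $F^\infty(0)=0$, and $F^\infty\ge-L\|\cdot\|$ by (2.2). It does not change if we translate the argument of $F$ or add a bounded function to $F$. In particular, $D_rF(x)\le F^\infty$ for all $x$.

DEFINITION 3.2. *For $x,h\in X$ let*

$$\rho_F(x,h)=\min\Big\{F^\infty(h),\ \inf_{t>0}\frac{F(x+th)-F(x)}t\Big\}.$$

*The saturation set of $F$ is*

$$A_F=\{x\in X:F(y)-F(x)\ge F^\infty(y-x)\text{ for all }y\in X\}.$$

The function $\rho_F(x,\cdot)$ lies between $D_rF(x)$ and (3.1), so its lsc hull is $D_rF(x)$. It follows that

$$A_F=\{x:\rho_F(x,\cdot)=F^\infty\}=\{x:D_rF(x)=F^\infty\}.\tag{3.4}$$

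The set $A_F$ is closed, because $x\mapsto F(x)+F^\infty(y-x)$ is lsc for each $y$. Moreover, $F$ is $L$-Lipschitz on $A_F$.

We now integrate $\rho_F$ along a ray. For $h\ne0$ and a real number $a<F^\infty(h)$, put

$$m_F(x,h,a)=\inf_{t\ge0}\,[F(x+th)-at],\qquad \tau_F(x,h,a)=\inf\{t\ge0:\rho_F(x+th,h)\ge a\}.$$

THEOREM 3.3. *Both infima are attained, and $\tau_F(x,h,a)$ is the least minimizer in the first one. Moreover,*

$$F(x)-m_F(x,h,a)=\int_{-\infty}^a\tau_F(x,h,b)\,db,\tag{3.5}$$

$$F^\infty(h)=\sup_{z\in X}\rho_F(z,h).\tag{3.6}$$

*Proof.* Put $\varphi(t)=F(x+th)$ and let $b<F^\infty(h)$. The function $\varphi(t)-bt$ is lsc and tends to $+\infty$ as $t\to\infty$. It therefore has a minimum $m(b)$ on $[0,\infty)$ and a least minimizer $\tau(b)$.

The inequality $\rho_F(x+th,h)\ge b$ says that $t$ minimizes $s\mapsto\varphi(s)-bs$ over $[t,\infty)$. This is true for $t=\tau(b)$ and false for $t<\tau(b)$. The first assertion and (3.6) follow.

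The function $m$ is concave, and $-\tau(b)$ is a supergradient of $m$ at $b$. Hence

$$m(b)-m(a)=\int_b^a\tau(s)\,ds\quad\text{for }b<a.$$

It remains to show that $m(b)\to\varphi(0)$ as $b\to-\infty$. From $\varphi(0)\ge m(b)\ge m(a)+(a-b)\tau(b)$ we get $\tau(b)\to0$. For $b\le0$ we have $\varphi(0)\ge m(b)\ge\varphi(\tau(b))$, and lower semicontinuity completes the proof. $\square$

*Remark* 3.4. Let $h=y-x\neq0$, and suppose that $\tau_F(x,h,a)\ge1$ for some $a<F^\infty(h)$. This holds for all large $a$ if $F^\infty(h)=+\infty$. Then $m_F(x,h,a)=m_F(y,h,a)-a$, and (3.5) gives

$$F(y)-F(x)=a+\int_{-\infty}^a[\tau_F(y,h,b)-\tau_F(x,h,b)]\,db.$$

This formula remains valid when $F$ has jumps.

Formula (3.6) is in the spirit of the relations between derivatives and asymptotic functions in [8, 13]. To use (3.5) we must compute $\rho_F$ from $D_rF$. This cannot be done one point at a time, because passing to the lsc hull may lose information. For example, if $F(x)=-\sqrt{|x_2|}$ on $\mathbb R^2$, then $\rho_F(0,e_1)=0$ and $D_rF(0)(e_1)=-\infty$.

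For $h\in S_X$, fix $h^*\in X^*$ with $\|h^*\|=\langle h^*,h\rangle=1$, and let $d_h(v)=\operatorname{dist}(v,\mathbb R_+h)$. The function $d_h$ is sublinear and 1-Lipschitz.

LEMMA 3.5. *Let $h\in S_X$, $a<\rho_F(x,h)$, and $\varepsilon>0$. Then there is $c\ge0$ such that*

$$F(x+v)-F(x)\ge a\langle h^*,v\rangle-c\,d_h(v)-\varepsilon\quad\text{for all }v\in X.$$

*Proof.* Put $\psi(v)=F(x+v)-F(x)-a\langle h^*,v\rangle$. Then $\psi\ge0$ on $\mathbb R_+h$, and $\psi(v)\ge-M_1(1+\|v\|)$ for some $M_1$. If the assertion fails, there are $v_k$ with $\psi(v_k)+k\,d_h(v_k)<-\varepsilon$. Thus $d_h(v_k)\le M_1(1+\|v_k\|)/k$.

If $(v_k)$ has a bounded subsequence, a further subsequence converges to a point $th$ with $t\ge0$. Then $\psi(th)\le-\varepsilon$, a contradiction.

Otherwise $\|v_k\|\to\infty$ and $v_k/\|v_k\|\to h$. Then $F^\infty(h)-a\le\liminf\psi(v_k)/\|v_k\|\le0$, again a contradiction. $\square$

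The regularization in the next theorem is the one that Lassonde [14, 15] uses for local derivatives. For radial epiderivatives it can be evaluated exactly, with no regularity assumption.

THEOREM 3.6. *For all $x\in X$ and $h\ne0$,*

$$\rho_F(x,h)=\inf_{\lambda\ge0}\ \limsup_{z\to x,\ z\in W_F}D_rF(z)\big(h+\lambda(x-z)\big),\tag{3.7}$$

*where $z=x$ is allowed in the upper limit.*

*Proof.* By homogeneity we may assume $\|h\|=1$. For $\lambda=0$ the upper limit is at most $F^\infty(h)$. For $\lambda=1/t>0$ we have

$$D_rF(z)\big(h+\lambda(x-z)\big)\le\frac{F(x+th)-F(z)}t.$$

Since $F$ is lsc at $x$, this proves "$\ge$" in (3.7).

Now let $a<\rho_F(x,h)$, and let $\psi$ be as in the proof of Lemma 3.5. Choose $c_k\ge0$ such that $\Phi_k=\psi+c_kd_h\ge-1/k^2$. Since $\Phi_k(0)=0$, Ekeland's principle gives $v_k$ with

$$\|v_k\|\le1/k,\qquad\Phi_k(v_k)\le0,\qquad\Phi_k(v_k+w)\ge\Phi_k(v_k)-\|w\|/k\quad\text{for all }w.$$

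Put $z_k=x+v_k$. Subadditivity of $d_h$ yields

$$F(z_k+w)-F(z_k)\ge q_k(w):=a\langle h^*,w\rangle-c_kd_h(w)-\|w\|/k.$$

Thus $z_k\in W_F$ and $D_rF(z_k)\ge q_k$. Also $0\le c_kd_h(v_k)\le-\psi(v_k)$. Since $\psi$ is lsc and $\psi(0)=0$, it follows that $c_kd_h(v_k)\to0$.

Fix $\lambda\ge0$, and let $s_kh$ be a point of $\mathbb R_+h$ nearest to $v_k$. Then $s_k\le2\|v_k\|$. For large $k$ we have $\lambda s_k\le1$, so

$$d_h(h-\lambda v_k)\le\|h-\lambda v_k-(1-\lambda s_k)h\|=\lambda\,d_h(v_k).$$

Therefore $q_k(h-\lambda v_k)\to a$, and the upper limit in (3.7) is at least $a$. $\square$

**4. Main results.** We first give a way of changing a function without changing its radial epiderivatives.

LEMMA 4.1. *Let $F,G\in\mathcal F(X)$ have the same asymptotic function $f$, and let $C$ be a closed subset of $A_F$. Suppose that $u=G-F$ is continuous on $X$ and locally constant on $X\setminus C$, and that*

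$$G(y)-G(x)\ge f(y-x)\quad\text{for all }x,y\in C.$$

*Then $D_rF(x)=D_rG(x)$ for all $x\in X$.*

*Proof.* The function $u$ is constant on each closed segment whose relative interior misses $C$. Let $x\in C$ and $y\in X$, and let $z$ be the last point of $C$ on $[x,y]$. Then

$$G(y)-G(x)=[G(z)-G(x)]+[F(y)-F(z)]\ge f(z-x)+f(y-z)=f(y-x).$$

Hence $C\subset A_G$.

It suffices to show that $\rho_F(x,h)=\rho_G(x,h)$ for all $x$ and all $h\ne0$. If the ray $x+\mathbb R_+h$ misses $C$, then $F$ and $G$ have the same difference quotients along it. If $x\in C$, both sides equal $f(h)$.

In the remaining case, let $x+t_0h$ with $t_0>0$ be the first point of $C$ on the ray. For $H\in\{F,G\}$ and $t>t_0$,

$$\frac{H(x+th)-H(x)}t\ge\frac{t_0}t\cdot\frac{H(x+t_0h)-H(x)}{t_0}+\Big(1-\frac{t_0}t\Big)f(h).$$

So only the quotients with $t\le t_0$ matter in $\rho_H(x,h)$, and these are the same for $F$ and $G$. $\square$

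The central result of the paper is that no other changes are possible.

THEOREM 4.2. *Let $F,G\in\mathcal F(X)$, $u=G-F$, and $f=F^\infty$. The following are equivalent:*

(a) *$D_rF(x)=D_rG(x)$ for all $x\in X$.*

(b) *$W_F=W_G$, and $D_rF(x)=D_rG(x)$ for all $x\in W_F$.*

(c) *$G^\infty=f$, the function $u$ is Lipschitz on $X$ and locally constant on $X\setminus A_F$, and $G(y)-G(x)\ge f(y-x)$ for all $x,y\in A_F$.*

*These conditions imply $A_F=A_G$. If every point of $S_X$ is a denting point of $B_X$, they are also equivalent to*

(d) *$\partial^wF(x)=\partial^wG(x)$ for all $x\in X$.*

*Proof.* By (3.2), (a) implies (b) and (d). Under the denting assumption, (d) implies (b) by (3.3). By Lemma 4.1, (c) implies (a).

It remains to derive (c) from (b). In part A we find pairs of points at which $u$ takes the same value. In part B we link all points near a given $x\notin A_F$ to one common point. In part C we show that $u$ is Lipschitz.

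A. By Theorem 3.6, $\rho_F=\rho_G$. Then (3.6) gives $G^\infty=f$, and (3.4) gives $A_G=A_F$. The inequality in (c) follows.

We also have $\tau_F=\tau_G=:\tau$. So for $h\ne0$ and $a<f(h)$, formula (3.5) gives

$$u(x)=m_G(x,h,a)-m_F(x,h,a).\tag{4.1}$$

Both minima are attained at $t=\tau(x,h,a)$. Hence

$$u(x)=u\big(x+\tau(x,h,a)h\big).\tag{4.2}$$

B. Let $x\notin A_F$. There are $h\in S_X$, $t_0>0$, $a<f(h)$, and $\varepsilon>0$ such that

$$F(x+t_0h)-F(x)<(a-2\varepsilon)t_0.$$

By (3.6), there is $x_1$ with $\rho_F(x_1,h)>a$. Lemma 3.5 provides a function $q_0=ah^*-c\,d_h$ such that $F(x_1+\cdot)-q_0$ is bounded from below. Since $q_0$ is Lipschitz and positively homogeneous, $F(x+\cdot)-q_0$ is also bounded from below, and $q_0\le f$.

Put $q=q_0-2\varepsilon\|\cdot\|$ and $\Phi(z)=F(z)-q(z-x)$. Then $\Phi$ is bounded from below and $\Phi(x+t_0h)<\Phi(x)$. Applying (2.1) with $x_0=x+t_0h$, we find $y\ne x$ such that

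$$F(y)-F(z)\le q(y-x)-q(z-x)+\varepsilon\|z-y\|\quad\text{for all }z\in X.\tag{4.3}$$

Define the continuous function

$$\beta(x')=q(y-x)-q(x'-x)+\varepsilon\|y-x'\|.$$

We have $\beta(x)=q_0(y-x)-\varepsilon\|y-x\|$. So there is a neighborhood $U$ of $x$ such that $y\notin U$ and $\beta(x')<q_0(y-x')$ for all $x'\in U$.

Fix $x'\in U$, put $w=y-x'$, and choose $b$ with $\beta(x')<b<f(w)$. Let $z=y-sw$ with $0<s\le1$. Since $q$ is concave,

$$q(z-x)\ge(1-s)q(y-x)+s\,q(x'-x).$$

Now (4.3) gives $F(z+sw)-F(z)\le s\beta(x')$, so $\rho_F(z,w)<b$. As this holds for every $z\in[x',y)$, we obtain $\tau(x',w,b)=1+\tau(y,w,b)$. Applying (4.2) at $x'$ and at $y$ gives $u(x')=u(y)$. Thus $u$ is constant on $U$.

C. Fix $y\in X$, $h\ne0$, and $a<f(h)$. For $s>0$,

$$m_F(y-sh,h,a)=\min\Big\{\min_{0\le t\le s}[F(y-sh+th)-at],\ \ m_F(y,h,a)-as\Big\}.$$

As $s\downarrow0$, the lower limit of the first term is at least $F(y)\ge m_F(y,h,a)$. Hence $m_F(y-sh,h,a)\to m_F(y,h,a)$. The same holds for $G$, so (4.1) gives $u(y-sh)\to u(y)$. Since $y$ and $h$ are arbitrary, $u$ is continuous on every line.

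Let $x,y\in X$. If $[x,y]$ misses $A_F$, then $u(x)=u(y)$ by part B. Otherwise let $x_1$ and $y_1$ be the first and last points of $A_F$ on $[x,y]$. Part B and continuity on lines give $u(x)=u(x_1)$ and $u(y)=u(y_1)$. Since $f\ge-L\|\cdot\|$, both $F$ and $G$ are $L$-Lipschitz on $A_F=A_G$. Therefore $|u(y)-u(x)|\le2L\|y-x\|$. $\square$

DEFINITION 4.3. *A function $F\in\mathcal F(X)$ is determined if every $G\in\mathcal F(X)$ that has the same radial epiderivative as $F$ at every point differs from $F$ by a constant.*

When all unit vectors are denting points, this is the same as being determined by the weak subdifferential. We next bound the possible ambiguity by means of the set

$$K_F=\{p\in X^*:\langle p,h\rangle\ge F^\infty(h)\text{ for all }h\in X\}.$$

THEOREM 4.4. *Let $F,G\in\mathcal F(X)$ have the same radial epiderivatives, and let $u=G-F$. If $K_F=\emptyset$, then $u$ is constant. Otherwise*

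$$|u(y)-u(x)|\le\sup_{p,p'\in K_F}\langle p-p',y-x\rangle\quad\text{for all }x,y\in X.\tag{4.4}$$

*Proof.* Put $f=F^\infty$. Suppose that $\delta=u(y)-u(x)>0$. It suffices to find $p,p'\in K_F$ with $\langle p-p',y-x\rangle\ge\delta$.

Let $E$ be a finite-dimensional subspace containing $x$ and $y$. Put $A_E=A_F\cap E$ and

$$K_E=\{p\in E^*:p\ge f\text{ on }E\}.$$

The set $K_E$ is closed and convex, and its elements have norm at most $L$. By Theorem 4.2, $u|_E$ is Lipschitz and locally constant off $A_E$. As it is not constant, $A_E$ has positive Lebesgue measure in $E$.

Extend $F|_{A_E}$ to a Lipschitz function $\widetilde F$ on $E$, and put $\widetilde G=\widetilde F+u|_E$. Almost every $z\in A_E$ is a density point of $A_E$ at which $\widetilde F$ and $\widetilde G$ are differentiable. For such $z$ and any $h\in E$, there are $t_k\downarrow0$ and $h_k\to h$ with $z+t_kh_k\in A_E$. Hence

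$$\langle\nabla\widetilde F(z),h\rangle=\lim_k\frac{F(z+t_kh_k)-F(z)}{t_k}\ge\liminf_kf(h_k)\ge f(h).$$

The same argument applies to $G$. Thus

$$\nabla\widetilde F,\ \nabla\widetilde G\in K_E\quad\text{almost everywhere on }A_E.\tag{4.5}$$

In particular $K_E\ne\emptyset$, and $\nabla(u|_E)\in K_E-K_E$ almost everywhere on $E$. Integrate along almost every translate of $[x,y]$ in $E$ and use the continuity of $u$. This gives $p,p'\in K_E$ with $\langle p-p',y-x\rangle\ge\delta$.

By the Hahn–Banach theorem, the weak* compact set

$$\{(p,p')\in LB_{X^*}\times LB_{X^*}:\ p,p'\ge f\text{ on }E,\ \langle p-p',y-x\rangle\ge\delta\}$$

is therefore nonempty. These sets decrease as $E$ increases, so they have a common element. It is the required pair. $\square$

COROLLARY 4.5. *A function $F\in\mathcal F(X)$ is determined in each of the following cases:*

(i) *$K_F$ has at most one element.*

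(ii) *$F^\infty(h)+F^\infty(-h)>0$ for some $h$, for instance if $F^\infty(h)=+\infty$.*

(iii) *$F^\infty(h)+F^\infty(-h)\ge0$ for all $h$.*

(iv) *$A_F$ is empty, or $X=\mathbb R^n$ and $A_F$ has measure zero.*

*Proof.* Case (i) follows from Theorem 4.4. Every $p\in K_F$ satisfies $F^\infty(h)\le\langle p,h\rangle\le-F^\infty(-h)$, so (ii) and (iii) both imply (i). Case (iv) follows from Theorem 4.2(c). $\square$

Functions with a continuous affine minorant fall under (iii).

*Example* 4.6. (a) Let $f$ be continuous and superlinear, and let $p,p'\in K_f$ and $R>0$. Put

$$F=\min\{f,\,p-R\},\qquad G=\min\{f,\,p'-R\}.$$

Both functions lie between $f-R$ and $f$, and both have saturation set $X$. So all their radial epiderivatives equal $f$, as do those of $f$ itself. On any given ball, $G-F=p'-p$ when $R$ is large. Thus (4.4) is sharp for every such $f$, and $f$ is not determined unless it is linear.

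(b) By (a) and Corollary 4.5(ii), the function $-|x_1|+\kappa|x_2|$ is determined exactly when $\kappa>0$.

(c) The function $F(x)=-\|x\|-\sqrt{\|x\|}$ has $F^\infty=-\|\cdot\|$ and $A_F=\emptyset$. It is therefore determined.

(d) Finite values are essential. Place the two functions of Example 2.2 on the first axis of $\mathbb R^2$, and extend them by $+\infty$. Their weak subdifferentials still agree, although $F^\infty(e_2)=+\infty$.

Condition (i) of Corollary 4.5 is not the weakest condition on $F^\infty$ that guarantees uniqueness. The next theorem gives the exact one in Euclidean space.

THEOREM 4.7. *Let $f:\mathbb R^n\to(-\infty,+\infty]$ be lsc and positively homogeneous, with $f(0)=0$. There is a function $F\in\mathcal F(\mathbb R^n)$ with $F^\infty=f$ that is not determined if and only if both of the following conditions hold:*

(i) *There are $p\in\mathbb R^n$, a linear subspace $V\ne\mathbb R^n$, and $\varepsilon>0$ such that $g=f-\langle p,\cdot\rangle$ satisfies*

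$$g(h+v)=g(h)\le-\varepsilon\operatorname{dist}(h,V)\quad\text{for all }h\in\mathbb R^n,\ v\in V.$$

(ii) *The set $\operatorname{epi}f$ is the closure of its interior.*

Condition (ii) is automatic if $f$ is finite and continuous.

*Proof.* In parts A and B we assume that $F^\infty=f$, that $G\in\mathcal F(\mathbb R^n)$ has the same radial epiderivatives as $F$, and that $u=G-F$ is not constant. We derive (i) and (ii) in turn. Part C proves the converse.

A. By Theorem 4.4, the compact convex set $K=K_F$ has more than one point. In particular, $f$ is finite. Let $V=(K-K)^\perp$, so that $V\neq\mathbb R^n$, and let $p$ be a relative interior point of $K$. For some $\varepsilon>0$, we have $p+w\in K$ whenever $w\in V^\perp$ and $\|w\|\le\varepsilon$. This gives $g\le-\varepsilon\operatorname{dist}(\cdot,V)$.

By (4.4), $u$ is invariant under translations by $V$. Let $S$ be the set of points at which $u$ is not locally constant. It is a closed, $V$-invariant subset of $A_F$. It has positive measure, since $u$ is Lipschitz and not constant.

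Apply (4.5) with $E=\mathbb R^n$. By Fubini's theorem there is $x\in S$ such that $\nabla\widetilde F$ exists and lies in $K$ at almost every point of $x+V$. All elements of $K$ agree with $p$ on $V$. Hence

$$F(x+v)=F(x)+\langle p,v\rangle\quad\text{for all }v\in V.$$

Since $x+V\subset A_F$, for $v\in V$, $w\in\mathbb R^n$, and $t>0$ we get

$$F(x+tw)\ge F(x+tv)+t\,f(w-v)=F(x)+t\,[\langle p,v\rangle+f(w-v)].$$

Divide by $t$ and take the lower limit as $t\to\infty$ and $w\to h$. This gives $g(h)\ge g(h-v)$ for all $h$ and all $v\in V$, which proves (i).

B. For each point $z$ at which $u$ is differentiable, consider the affine subspace

$$H_z=\{y:\langle\nabla u(z),z-y\rangle=0\}.$$

No point $y$ belongs to all the $H_z$. Otherwise the Lipschitz function $u$ would be constant on almost every ray from $y$, and hence constant. Since the dimension is finite, finitely many of these subspaces, say $H_{z_1},\dots,H_{z_m}$, already have empty intersection. Let $B$ be an open ball containing $z_1,\dots,z_m$, and put $\gamma=\inf_BF>-\infty$.

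Fix $h\in\mathbb R^n$. Choose $t_k\to\infty$ and $h_k\to h$ such that $F(y_k)/t_k\to f(h)$, where $y_k=t_kh_k$. For each $k$ there is $i$ with $y_k\notin H_{z_i}$. Hence there is $\mu_k\in(1,1+1/k)$ such that the open set

$$O_k=\{z\in B:\ z':=y_k+\mu_k(z-y_k)\in B\ \text{ and }\ u(z')\ne u(z)\}$$

contains $z_i$.

Let $z\in O_k$. The segment $[z,z']$ must meet $A_F$, say at $\zeta=y_k+\lambda(z-y_k)$ with $1\le\lambda\le\mu_k$. Then

$$\lambda f(y_k-z)=f(y_k-\zeta)\le F(y_k)-F(\zeta)\le F(y_k)-\gamma.$$

Thus, on the nonempty open set $U_k=h_k-O_k/t_k$,

$$f\le s_k:=\max_{1\le\lambda\le\mu_k}\frac{F(y_k)-\gamma}{\lambda t_k}.$$

So $U_k\times(s_k,\infty)$ lies in the interior of $\operatorname{epi}f$. The sets $U_k$ shrink to $h$, and $s_k\to f(h)$. This proves (ii).

C. Assume (i) and (ii). Adding a linear function to $F$ adds it to $F^\infty$ and to each $D_rF(x)$, so we may take $p=0$. Put $d=\operatorname{dist}(\cdot,V)$ and $C=\{x:d(x)\le1\}$, and define

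$$F(y)=\sup_{x\in C}f(y-x)=\sup_{\|x\|\le1}f(y-x).$$

This function is lsc, $f\le F\le0$, and $F=0$ on $C$. Since $f$ is bounded from below on the unit sphere, $F\in\mathcal F(\mathbb R^n)$. Clearly $F^\infty\ge f$.

If $(h,s)$ is an interior point of $\operatorname{epi}f$, then for large $t$

$$\frac{F(th)}t=\sup_{\|x\|\le1}f(h-x/t)\le s,$$

so $(h,s)\in\operatorname{epi}F^\infty$. As this epigraph is closed, (ii) gives $F^\infty=f$. The definition of $F$ now shows that $C\subset A_F$.

Let $u=\varepsilon\max\{0,1-d\}$ and $G=F+u$. The function $u$ is bounded, continuous, nonconstant, and zero off $C$. For $x,y\in C$,

$$G(y)-G(x)=u(y)-u(x)\ge-\varepsilon\,d(y-x)\ge f(y-x).$$

By Lemma 4.1, $F$ is not determined. $\square$

*Example* 4.8. On $\mathbb R^2$ let $f(h)=-|h_1|-h_1^2/\|h\|$, with $f(0)=0$. Its linear majorants form the segment $[-1,1]\times\{0\}$. Condition (i) would force $f$ to be independent of $h_2$, so (i) fails. Next, let $f$ equal $-2\|h\|$ on one ray and $-\|h\|$ elsewhere. Then (i) holds and (ii) fails. In both cases every $F\in\mathcal F(\mathbb R^2)$ with $F^\infty=f$ is determined, although $K_F$ is infinite.

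On the real line there is a simple test for an individual function.

THEOREM 4.9. *A function $F\in\mathcal F(\mathbb R)$ is determined if and only if $F^\infty(1)+F^\infty(-1)\ge0$ or $A_F$ has measure zero.*

*Proof.* Sufficiency follows from Corollary 4.5. Conversely, suppose that

$$\alpha:=F^\infty(1)<\beta:=-F^\infty(-1)$$

and that $A_F$ contains a compact set $C$ of positive measure. The difference quotients of $F|_C$ lie in $[\alpha,\beta]$. Extend $F|_C$ to a function $\widetilde F$ on $[\min C,\max C]$ that is affine on each gap of $C$. Then $\widetilde F$ is Lipschitz and $\alpha\le\widetilde F'\le\beta$ almost everywhere.

For $\theta\in\{\alpha,\beta\}$ put

$$u_\theta(x)=\int_{C\cap(-\infty,x]}\big(\theta-\widetilde F'(t)\big)\,dt.$$

This function is bounded, Lipschitz, and locally constant off $C$. The derivative of $\widetilde F+u_\theta$ lies in $[\alpha,\beta]$ almost everywhere, so Lemma 4.1 applies to $G=F+u_\theta$. Since $u_\beta-u_\alpha$ is not constant, one of $u_\alpha$ and $u_\beta$ is not constant. $\square$

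We finish with the role of the norm.

THEOREM 4.10. *For a Banach space $X$ the following are equivalent:*

(a) *The denting points of $B_X$ are dense in $S_X$.*

(b) *Any two Lipschitz functions on $X$ with the same weak subdifferential at every point have the same radial epiderivative at every point.*

*Proof.* If $F$ is Lipschitz, then $W_F=X$ and the function (3.1) is Lipschitz in $h$. Hence (3.3) shows that (a) implies (b).

Suppose that (a) fails, so that $\dim X\ge2$. Call a nonempty set of the form $\{v\in S_X:\langle x^*,v\rangle>\alpha\}$ a cap. Each point of the corresponding slice of $B_X$ lies on a chord parallel to $\ker x^*$ with endpoints in the cap. So the slice and the cap have the same diameter.

If every nonempty relatively open subset of $S_X$ contained a cap, then for each $k$ the union of the caps of diameter less than $1/k$ would be open and dense in $S_X$. Baire's theorem would then give (a). Therefore some nonempty relatively open set $U\subset S_X$ contains no cap. The set $P=S_X\setminus U$ meets every cap, so its closed convex hull is $B_X$.

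Take $h\in U$. Since $\|v-h\|\le2d_h(v)$ for $v\in S_X$, the number $\eta=\inf_Pd_h$ is positive. The Lipschitz sublinear functions

$$N_1=d_h,\qquad N_2=\max\{d_h,\ \eta\|\cdot\|\}$$

agree on $P$ and differ at $h$. Put $F_i=-N_i$. As in Example 4.6(a), $D_rF_i(x)=-N_i$ for every $x$, so the radial epiderivatives differ.

By (3.2), $(x^*,c)\in\partial^wF_i(x)$ if and only if $x^*+N_i\le c$ on $S_X$. The function $x^*+N_i$ is convex and continuous, so it is enough to test this inequality on $P$. Hence $\partial^wF_1(x)=\partial^wF_2(x)$ for all $x$, and (b) fails. $\square$

*Example* 4.11. On $\mathbb R^2$ let

$$F(x)=-|x_1|+x_2^2,\qquad G(x)=-\sqrt{1+x_1^2}+x_2^2.$$

Since $F^\infty(e_2)=+\infty$, the function $F$ is determined by its weak subdifferential for every strictly convex norm. For the $\ell^1$ norm, the inequality in Definition 2.1 splits into one inequality for each coordinate. Example 2.2 then shows that $\partial^wF(x)=\partial^wG(x)$ for all $x$. Thus Corollary 4.5(ii) fails for weak subdifferentials taken in the $\ell^1$ norm.

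**5. Conclusions.** For a real-valued lsc function on a Banach space that has at least one weak subgradient, we have described all functions with the same radial epiderivatives. The ambiguity is a Lipschitz function whose variation is confined to the saturation set and is bounded in terms of the linear majorants of the asymptotic function. In $\mathbb R^n$, nonuniqueness is possible only when the asymptotic function, after a linear function is subtracted, factors through a nontrivial quotient on which it is bounded above by a negative multiple of the norm. When all unit vectors are denting points, the same conclusions hold for weak subdifferentials.

Two questions remain open. We do not know an infinite-dimensional counterpart of Theorem 4.7. We also do not know whether density of the denting points suffices in Theorem 4.2(d) for functions that are not Lipschitz.
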